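# A SHORT REGRET PROOF FOR SAFE CONTEXTUAL PRICING: BRACKETING DEMAND TAILS AND COUNTING SAFETY ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CP-CPA algorithm of Anonymous (2026) learns a price and an inventory level from binary purchases, while a conformal rule adds stock to control the stockout rate. Its main theorem bounds regret by $\widetilde O(T^{2/3})$ plus the cost of the added stock, and bounds that cost by $\widetilde O(T^{2/3})$ when the stockout target is slack. We derive both bounds from standard concentration and two elementary observations. First, the tails of a demand law add up to its mean, so one bracket around the buy probabilities controls price and inventory errors together. Second, under a slack target there is a deadline after which the conformal level stays at or above its initial value. The proof needs no coupling bound, no separate analysis of the inventory estimate and no occupation-time estimate, and it improves the dependence on the numbers of suppliers and consumers. The theorem also asserts a linear lower bound for binding targets. We show that this clause is false as printed, and prove it with the best possible constant.

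## 1 INTRODUCTION

A seller who commits stock before seeing demand can err in the price, in the quantity, and in the safety margin added to that quantity. Theorem 1 of Anonymous (2026), henceforth [A], bounds the three losses separately, through twelve lemmas. We know of no other proof. This paper shows that one number per round controls all three.

**Problem and algorithm.** In each round $n$ consumers face a common price. CP-CPA chooses the price from optimistic buy probabilities and the inventory from point estimates. It then raises the inventory to a demand quantile whose level reacts to past stockouts (§3, §4).

**Why one bracket suffices.** Enclose the true, estimated and optimistic buy probabilities between a lower and an upper vector. For each $k$, the three probabilities that demand reaches $k$ then lie in one interval. The lengths of these intervals add up *exactly* to the $\ell_1$ distance $\omega_t$ between the two vectors. Comparing unit by unit, the estimated inventory earns the optimistic profit up to $B\omega_t$, where $B$ is the price cap. The true optimal inventory at the posted price never enters.

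**Contributions.**

1. **Regret bound** (Theorem 1(i)). The bracket replaces the coupling, threshold and inventory-gap lemmas of [A] (its Lemmas A.1, A.2 and A.10). It also removes the factor $mn$ lost there by charging every unit the worst tail error.
2. **Slack regime** (Theorem 1(ii)). One pathwise inequality replaces the occupation-time analysis in Lemma A.12 of [A]. The additive $O(n/\rho^2)$ term disappears.
3. **Binding regime** (Theorem 1(iii)). The printed lower bound cannot be proved: a feasible policy may have zero regret where linear regret is claimed (Example 1). We give the sharp replacement.

The concentration step remains conventional. We prove it in full, including two points that [A] passes over: Stage-1 observations are binned using an estimate fitted to those same observations, and cell counts are updated only once per round.

## 2 RELATED WORK

**Contextual dynamic pricing.** Regression on uniformly random prices comes from Fan et al. (2024). Trapping a cell mean between nearby survival values comes from Xu & Wang (2026). Our optimism step is the marked-down comparator of [A], a descendant of the rounding argument of Kleinberg & Leighton (2003). Summing confidence radii over played cells is routine in semi-bandit analyses (Wang & Chen, 2017). We claim none of these ideas.

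**Joint pricing and inventory.** The tail-sum form of profit is used in [A], and Zhang et al. (2026) build optimistic prices from demand tails when inventory is exogenous. Our bracket identity is an instance of a classical fact: stochastically ordered laws have Wasserstein distance equal to the difference of their means (see Vallender, 1974). Besbes et al. (2023), among others, use that distance for newsvendor decisions. Our contribution is to use it to merge the pricing and inventory analyses.

**Online conformal prediction and decisions.** The level update and its telescoping identity are due to Gibbs & Candès (2021). Gui et al. (2026) study the cost of forcing long-run coverage by overriding a baseline, a device we borrow in Example 1. Randomised stationary rules are the usual benchmark under an average constraint (Altman, 1999), and part (iii) applies that principle.

## 3 PROBLEM SETUP

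**Protocol.** In round $t\le T$ the seller sees $x_{t,1},\dots,x_{t,n}\in\mathbb R^d$, posts $p_t\in[0,B]$, and stocks $K_t\le mn$ perishable units from $m$ suppliers. Consumer $j$ has valuation $u_{t,j}+\xi_{t,j}$, where $u_{t,j}=\langle x_{t,j},\theta^\star\rangle$. The seller observes $o_{t,j}=\mathbf 1\{p_t\le u_{t,j}+\xi_{t,j}\}$. The stockout indicator is $\mathrm{err}_t=\mathbf 1\{\sum_j o_{t,j}>K_t\}$.

With $S(w)=\mathbb P(\xi\ge w)$, the buy probabilities at price $p$ form the vector $q_t(p)=(S(p-u_{t,j}))_j$. For $q\in[0,1]^n$, let $\tau_k(q)$ be the probability that independent Bernoulli$(q_j)$ variables sum to at least $k$. The $k$-th unit costs $\gamma_{(k)}\in[0,\gamma_{\max}]$ to stock and a further $c_{(k)}\in[0,c_{\max}]$ if sold. Its marginal value, and the expected profit of a decision $(p,K)$, are

$$g_k(p,q)=\tau_k(q)(p-c_{(k)})-\gamma_{(k)},\qquad F_t(p,K)=\sum_{k\le K}g_k(p,q_t(p)).$$

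**Objective.** Let $\Pi_t^\star=\sup_{p,K}F_t(p,K)$. The regret and the stockout rate are

$$R_T=\sum_{t\le T}\big(\Pi^\star_t-F_t(p_t,K_t)\big),\qquad \widehat\alpha_T=\frac1T\sum_{t\le T}\mathrm{err}_t .$$

The target rate is $\alpha\in(0,1)$. A round with $K_t\le n$ has regret at most $H:=n(B+c_{\max}+\gamma_{\max})$.

**Assumptions.** We use the following parts of the hypotheses of [A].

**Assumption 1** (Noise). *The $\xi_{t,j}$ are i.i.d., independent of the contexts, centred, and supported in $[-c,c]$.*

**Assumption 2** (Contexts). *The $x_{t,j}$ are i.i.d., with $\|x\|_2\le B_x$ and $\mathbb E[xx^\top]\succeq\lambda_0I$ for some $\lambda_0>0$.*

**Assumption 3** (Range). *Valuations lie in $[0,B]$. The horizon $T\ge64$ is large enough that $\Delta\le B$ in (1).*

**Assumption 4** (Sorted supply). *The $c_{(k)}$ are non-decreasing. In addition, either $\gamma_{(1)}\le\dots\le\gamma_{(n)}$, or the true marginal values at the posted price are non-increasing in $k$.*

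The second alternative is asserted in Assumption 4 of [A]. The first is automatic in its Appendix A, where each supplier has capacity $n$.

## 4 THE CP-CPA ALGORITHM

Stage 1 consists of $T_1=\lceil T^{2/3}\rceil$ rounds with independent uniform prices on $[0,B]$ and $K_t=n$. Its observations give the ridge estimate $\widehat\theta=(I+\sum xx^\top)^{-1}\sum Bo\,x$, and we put $\widehat u_{t,j}=\langle x_{t,j},\widehat\theta\rangle$. The accuracy $\Delta$ is specified in [A] only by its order. We take

$$h=2\sqrt{\frac{\log(dT)}{T_1}},\qquad \Delta=\frac{2BB_x}{\lambda_0}\big(dB_x+\lambda_0^{-1/2}\big)h .\tag{1}$$

### 4.1 Residual grid and pricing

Let $w_i=-c+2i\Delta$ and call $(w_{i-1},w_i]$ cell $i$. We let $i$ range over $\mathbb Z$, since [A] does not assign cells to residuals outside $[-c,c]$. Every observation, from either stage, goes to the cell containing $p_t-\widehat u_{t,j}$.

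Before round $t$, cell $i$ holds $n_i(t)$ observations with purchase frequency $\widehat S_i(t)$, taken to be any number in $[0,1]$ if the cell is empty. Its radius is

$$b_i(t)=C\sqrt{L/\max(1,n_i(t))},\qquad L=\log(nT).$$

The main text of [A] leaves $C$ unspecified, and its appendix takes $C^2=5$.

If $p-\widehat u_{t,j}$ lies in cell $i$, set $\widehat q_{t,j}(p)=\widehat S_i(t)$ and $\widehat q^{\,+}_{t,j}(p)=\min\{1,\widehat S_i(t)+b_i(t)\}$. Let $\mathcal P\subset[0,B]$ be a finite grid meeting every closed subinterval of length $2\Delta$. For $t>T_1$ the algorithm posts

$$p_t\in\arg\max_{p\in\mathcal P}W\big(p,\widehat q^{\,+}_t(p)\big),\qquad W(p,q):=\sum_{k\le n}\big(g_k(p,q)\big)_+ .\tag{2}$$

### 4.2 Conformal inventory

The estimated inventory is $\widehat K_t=\#\{k:g_k(p_t,\widehat q_t(p_t))>0\}$. For a step $\eta\in(0,1]$, the conformal level is

$$\alpha_t^{\rm eff}=\alpha+\eta\sum_{T_1<r<t}(\alpha-\mathrm{err}_r).\tag{3}$$

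If $\alpha_t^{\rm eff}>0$, let $K_t^{\rm cp}$ be the least $K\ge0$ with $\tau_{K+1}(\widehat q_t(p_t))\le\alpha_t^{\rm eff}$. Otherwise let $K_t^{\rm cp}=n$. The algorithm stocks $K_t=\max(\widehat K_t,K_t^{\rm cp})\le n$.

No stockout occurs at a non-positive level, so the level never falls below $-\eta$. By (3) there are at most $\alpha T+1+\alpha/\eta$ stockouts. This is the coverage argument of Gibbs & Candès (2021).

## 5 THEORETICAL ANALYSIS

The *safety inventory* is $D_T^+=\sum_{t>T_1}(K_t-\widehat K_t)$. The *adjacent jump* of cell $i$ is $J_i=S(w_{i-2})-S(w_{i+1})$. Let $\mathcal J_T$ be the sum, over all Stage-2 observations, of the adjacent jumps of their cells.

**Assumption 5** (Adjacent-jump budget). $\mathbb E[\mathcal J_T]\le C_J\,nT^{2/3}\log T$.

In [A] this bound is imposed pathwise on a good event. Since $\mathcal J_T\le nT$, a pathwise bound that fails with probability $O(1/T)$ implies ours after a change of constant. The assumption holds whenever $S$ is Lipschitz.

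Fix margins $\rho\in(0,\alpha]$ and $\rho'\in(0,B]$. A price $p$ is *slack* in round $t$ if

$$g_k(p,q_t(p))\ge\rho'\quad\text{whenever}\quad\tau_k(q_t(p))>\alpha-\rho .$$

These $k$ are precisely the units up to the $(1-\alpha+\rho)$ demand quantile. Let $V_T$ count the Stage-2 rounds whose posted price is not slack. The slack regime of [A] has $V_T=0$.

Finally, consider randomised rules that map one round's contexts to a decision. Let $\bar\rho^{\,\alpha}$ be the infimum of expected one-round regret over those rules whose stockout probability, averaged over contexts, is at most $\alpha$.

Below, $\widetilde O$ hides logarithms and polynomial factors in $d,B_x,1/\lambda_0,C,C_J$.

**Theorem 1** (Regret of CP-CPA). *Let Assumptions 1 to 5 hold, with $C^2\ge5$ and $\eta\in(0,1]$.*

*(i) With $\bar\gamma_t=\gamma_{\max}+(c_{\max}-p_t)_+$,*
$$\mathbb E[R_T]\le\widetilde O\big(nHT^{2/3}\big)+\mathbb E\sum_{t>T_1}\bar\gamma_t\,(K_t-\widehat K_t).$$
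*If $2C^2\ge d+3$, the first term improves to $\widetilde O(HT^{2/3})$.*

*(ii) The safety inventory satisfies*
$$\mathbb E[D_T^+]\le\widetilde O\Big(\frac{n^2B\,T^{2/3}}{\rho\rho'}\Big)+\frac{2n}{\rho}\,\mathbb E[V_T].$$
*In particular, for fixed problem parameters, $\mathbb E[R_T]=\widetilde O(T^{2/3})$ in the slack regime.*

*(iii) For $\epsilon\ge0$, every policy with $\mathbb E[\widehat\alpha_T]\le\alpha+\epsilon$ has $\mathbb E[R_T]\ge(\bar\rho^{\,\alpha}-H\epsilon/\alpha)\,T$. No larger constant can replace $\bar\rho^{\,\alpha}$.*

**Proof sketch.** Take $2C^2\ge d+3$. Optimism and the bracket give the chain

$$\Pi_t^\star-7n\Delta\ \le\ W\big(p_t,\widehat q_t^{\,+}(p_t)\big)\ \le\ F_t(p_t,\widehat K_t)+B\omega_t ,$$

and the widths $\omega_t$ sum to $\widetilde O(nT^{2/3})$. This yields (i).

Under a slack target, the first $s$ rounds of Stage 2 contain at most $(\alpha-\rho)s+\widetilde O(T^{2/3})$ stockouts. The level is below $\alpha$ only if they contain more than $\alpha s$, which forces $s=\widetilde O(T^{2/3}/\rho)$. After this deadline, stock is added only when the bracket is wide. This yields (ii).

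For (iii), a uniformly chosen round of any policy is a randomised rule. Appendix A gives the full proof, and Appendix B removes the restriction on $C$.

**How the statement compares with [A].** The last term of (i) is the one that [A] writes as $\gamma_{\max}\mathbb E[D_T^+]$. Its Lemma A.11 derives the same $\bar\gamma_t$, and the following text suppresses the correction for below-cost prices. The two expressions coincide when $p_t\ge c_{\max}$. Example 2 shows that the correction is needed in general.

Part (ii) contains the slack clause as the case $V_T=0$. The extra generality matters because Assumption A.6 of [A] asks for slackness at every grid price, which fails near price zero. Remark A.1 shows that slackness at near-optimal prices is enough.

Part (iii) replaces the constant $\rho^\alpha$ of [A], which is the expected profit lost by requiring stockout probability at most $\alpha$ *at every context*. Remark A.2 gives a condition for $\bar\rho^{\,\alpha}>0$, and Remark A.3 covers the optimality of the exponent $2/3$.

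## 6 COUNTEREXAMPLES

Both examples have $m=d=1$, $\theta^\star=1$, $\alpha=0.1$, and noise uniform on $[-2,2]$. For large $T$ they satisfy Assumptions 1 to 5 and the price buffer of [A].

**Example 1: the printed binding clause fails.** Let $n=2$ and $B=14$, with supply cost $0$ and holding cost $2$. Each context is $3$ or $12$ with equal probability.

- *Contexts $(3,3)$.* The price $5-4q$ gives buy probability $q$. Two units earn at most $25/8-4<0$. One unit earns $f(q)=(5-4q)(2q-q^2)-2$, and $f'(q)=2(2q-1)(3q-5)$. The optimum is therefore $(p,K)=(3,1)$, with profit $1/4$ and stockout probability $1/4$. The constraint $q^2\le0.1$ forces $f(q)\le f(\sqrt{0.1})<0$. So the best constrained profit is $0$, attained by $(B,0)$.
- *One context of each kind.* The decision $(10,1)$ earns $8$, while prices up to $5$ earn at most $6$. At the optimum only one consumer can buy and a unit is stocked, so there is no stockout.
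- *Contexts $(12,12)$.* The decision $(10,2)$ earns $16$, while a single unit earns at most $12$. Again the optimum has no stockout.

Thus $\rho^\alpha=1/16$, and [A] asserts regret at least $T/16-o(T)$ for every feasible policy. But playing the optimal decisions has regret $0$ and expected stockout rate $1/16<\alpha$.

Requiring coverage on every instance does not rescue the claim. Override this policy with $K_t=n$ whenever past stockouts exceed $\alpha(t-1)$. There are then at most $\alpha T+1$ stockouts on any sequence. On the present instance, Hoeffding's inequality bounds the probability of an override in round $t$ by $e^{-2(t-1)(\alpha-1/16)^2}$, so the expected regret is $O(1)$.

**Example 2: below-cost sales must be charged.** Let $n=1$, $x\equiv3$ and $B=5$, with supply cost $6$ and holding cost $1$. Then $\Pi_t^\star=0$, $\widehat K_t=0$, and all prices tie in (2).

Ties are broken in [A] by optimistic revenue, which is rule (2) with zero costs. Inequality (5) below, applied with zero costs, shows that the expected value of $\sum_tp_to_{t,1}$ is at least $25T/16-o(T)$. Expected total demand is therefore at least $5T/16-o(T)$, and at most $T/10+O(1)$ of it goes unserved. Each sale loses at least $1$ beyond the holding cost. Hence $\mathbb E[R_T]-\gamma_{\max}\mathbb E[D_T^+]=\Omega(T)$.

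## 7 CONCLUSION

Both upper bounds for CP-CPA reduce to the total width of one bracket. That width bounds the profit lost by trusting the estimates. Under a slack target it also bounds how often the conformal rule intervenes. Under a binding target, the unavoidable loss per round is $\bar\rho^{\,\alpha}$.

**Limitations and outlook.** Like [A], we assume the adjacent-jump budget. We do not show that CP-CPA attains $\bar\rho^{\,\alpha}$ when the target binds.

### AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

# A PROOF OF THEOREM 1

We assume here that $2C^2\ge d+3$. Two textbook facts are used.

- **Hoeffding–Azuma** (Hoeffding, 1963; Azuma, 1967). For an adapted sequence $Y_s\in[0,1]$ and $y>0$, the sum $\sum_{s\le\ell}(Y_s-\mathbb E[Y_s\mid\text{past}])$ exceeds $y$ with probability at most $e^{-2y^2/\ell}$. The same holds for its negative.
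- **Half-space patterns** (Matoušek, 2002, §6.1). Given $\ell$ half-spaces in $\mathbb R^d$, the points of $\mathbb R^d$ exhibit at most $\sum_{r\le d}\binom \ell r\le(\ell+1)^d$ patterns of membership.

### A.1 The bracket

Fix a Stage-2 round. Write $q,\widehat q,\widehat q^{\,+}$ for the three vectors of buy probabilities at $p_t$, and $q^\downarrow,q^\uparrow$ for their coordinatewise minimum and maximum. Each $\tau_k$ is non-decreasing in every coordinate, so its three values differ by at most $\delta_k:=\tau_k(q^\uparrow)-\tau_k(q^\downarrow)$. The tails of a non-negative integer variable sum to its mean, so

$$\sum_k\delta_k=\sum_j\big(q^\uparrow_j-q^\downarrow_j\big)=:\omega_t .\tag{4}$$

Let $\beta_t=\tau_{\widehat K_t+1}(q)$ and $\widehat\beta_t=\tau_{\widehat K_t+1}(\widehat q)$ be the true and estimated stockout probabilities of $\widehat K_t$. Put

$$e_t=2B\omega_t/\rho'+\mathbf 1\{p_t\text{ is not slack}\}.$$

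**Lemma A.1** (One round). *On every sample path:*

*(a) $W(p_t,\widehat q^{\,+})\le F_t(p_t,\widehat K_t)+B\omega_t$;*

*(b) $\max(\beta_t,\widehat\beta_t)\le\alpha-\rho+e_t$.*

*Proof.* Write $g_k,\widehat g_k,\widehat g_k^{\,+}$ for the three marginal values. If $p_t\le c_{(k)}$, none of them is positive. Otherwise they differ by at most $B\delta_k$, and $\widehat g_k^{\,+}\ge\widehat g_k$. Let $A=\{k:\widehat g_k>0\}$, a set of size $\widehat K_t$.

(a) For $k\in A$ we have $(\widehat g_k^{\,+})_+=\widehat g_k^{\,+}\le g_k+B\delta_k$. For $k\notin A$ we have $(\widehat g_k^{\,+})_+\le B\delta_k$. Summing and using (4) gives

$$W(p_t,\widehat q^{\,+})\le\sum_{k\in A}g_k+B\omega_t .$$

The sum over $A$ is at most $F_t(p_t,\widehat K_t)$ by Assumption 4. Indeed, under its first alternative $A=\{1,\dots,\widehat K_t\}$, and under its second $g_1,\dots,g_{\widehat K_t}$ are the largest true marginal values.

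(b) Suppose $p_t$ is slack and $\beta_t>\alpha-\rho$. Then each of the first $\widehat K_t+1$ units has $g_k\ge\rho'$. One of them lies outside $A$, so $\rho'\le B\delta_k\le B\omega_t$. Since $\beta_t\le1$ and $\alpha\ge\rho$, in every case

$$\beta_t\le\alpha-\rho+B\omega_t/\rho'+\mathbf 1\{p_t\text{ is not slack}\}.$$

Finally, $\widehat\beta_t-\beta_t\le\omega_t\le B\omega_t/\rho'$. □

### A.2 Supporting lemmas

Let $M$ be the number of cells meeting $[-2B,2B]$. Since $\lambda_0\le B_x^2$, (1) gives $\Delta\ge4B/\sqrt{T_1}$. As $T\ge64$, it follows that $M\le2B/\Delta+2\le\sqrt{T_1}$. We also have $2T_1+1\le T$.

**Lemma A.2** (Good event). *The following hold on an event $\mathcal G$ of probability at least $1-4/T$:*

*(a) $|\widehat u_{t,j}-u_{t,j}|\le\Delta$ for all $t,j$;*

*(b) $S(w_{i+1})-b_i(t)\le\widehat S_i(t)\le S(w_{i-2})+b_i(t)$ for all $i$ and all $t>T_1$;*

*(c) $\sum_{T_1<r\le t}(\mathrm{err}_r-\beta_r)\le\sqrt{TL}$ for all $t>T_1$.*

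*Proof.* (a) Let $z$ and $\Sigma$ be the Stage-1 averages of $(Bo-u)x$ and $xx^\top$. Then

$$\widehat\theta-\theta^\star=\Big(\Sigma+\frac{I}{nT_1}\Big)^{-1}\Big(z-\frac{\theta^\star}{nT_1}\Big).$$

A uniform price gives $\mathbb E[Bo\mid x]=u$, so $\mathbb Ez=0$. Each entry of $z$ or $\Sigma$ is a mean over $T_1$ independent rounds of terms bounded in absolute value by $BB_x$ or $B_x^2$, respectively. It deviates from its expectation by more than $h$ times that bound with probability at most $2e^{-T_1h^2/2}=2(dT)^{-2}$.

Hence, with probability at least $1-4/T^2$, we have $\|z\|\le dBB_xh$ and $\|\Sigma-\mathbb E\Sigma\|_{\rm op}\le dB_x^2h\le\lambda_0/2$. The last inequality uses $\Delta\le B$. Also $\lambda_0\|\theta^\star\|^2\le\mathbb E u^2\le B^2$ and $1/(nT_1)\le h$. Substituting gives $B_x\|\widehat\theta-\theta^\star\|\le\Delta$.

(b) Condition on the Stage-1 contexts and prices, and fix one of the $M$ cells. Its Stage-1 content is determined by the membership of $\widehat\theta$ in $2nT_1$ fixed half-spaces. That content is therefore one of at most $(nT)^d$ fixed sets.

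For each such set, list its observations, followed by the Stage-2 observations that land in the cell. Reveal purchases one at a time. Membership in the list is settled before the purchase is revealed, so Hoeffding–Azuma applies to the list, padded with zeros. The average of its first $\ell$ entries is within $C\sqrt{L/\ell}$ of the average of their buy probabilities, except with probability $2(nT)^{-2C^2}$. A union bound over cells, sets and $\ell\le nT$ costs at most $2(nT)^{d+2-2C^2}\le2/T$.

Under (a), an observation in cell $i$ has true residual in $[w_{i-2},w_{i+1}]$, so its buy probability lies in $[S(w_{i+1}),S(w_{i-2})]$. This proves (b) for the occupied cells, all of which are among the $M$ cells. Empty cells satisfy (b) because their radius exceeds $1$.

(c) Since $K_r\ge\widehat K_r$, the mean of $\mathrm{err}_r$ given the past and the current contexts is at most $\beta_r$. Hoeffding–Azuma and a union bound over $t$ give failure probability at most $Te^{-2L}\le1/T$. □

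**Lemma A.3** (Optimism and total width). *On $\mathcal G$, every $t>T_1$ has $\Pi_t^\star\le W(p_t,\widehat q_t^{\,+}(p_t))+7n\Delta$. Moreover,*

$$\sum_{t>T_1}\omega_t\le 6CnT_1\sqrt L+\mathcal J_T .$$

*Proof.* Since $F_t(p,K)\le W(p,q_t(p))\le np$, it suffices to bound $W(p,q_t(p))$ for $p\ge7\Delta$. Choose $p'\in\mathcal P\cap[p-7\Delta,p-5\Delta]$. If $p'-\widehat u_{t,j}$ lies in cell $i$, then

$$w_{i+1}<p'-\widehat u_{t,j}+4\Delta\le p-u_{t,j}.$$

Lemma A.2(b) therefore gives $\widehat q_t^{\,+}(p')\ge q_t(p)$ coordinatewise. Each of the $n$ summands of $W$ is non-decreasing in $q$ and $1$-Lipschitz in $p$. Hence $W(p,q_t(p))\le W(p',\widehat q_t^{\,+}(p'))+7n\Delta$, and (2) gives the first claim.

At the posted price, a consumer in cell $i$ has $|\widehat q_j-q_j|\le J_i+b_i(t)$ and $0\le\widehat q_j^{\,+}-\widehat q_j\le b_i(t)$. She thus contributes at most $J_i+2b_i(t)$ to $\omega_t$.

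The $s$-th Stage-2 observation in a cell sees a count of at least $s-n$. So the radii of the first $\ell$ such observations sum to at most $C\sqrt L\,(n+2\sqrt\ell)$. By Cauchy–Schwarz over the $M$ cells, all the radii sum to at most

$$C\sqrt L\,\big(nM+2\sqrt{MnT}\big)\le3CnT_1\sqrt L,$$

where we used $M\le T_1^{1/2}$ and $T\le T_1^{3/2}$. □

### A.3 The safety inventory

**Lemma A.4** (Deadline). *On $\mathcal G$, with $Z=\sum_{t>T_1}e_t$, we have $D_T^+\le n\,(2Z+\sqrt{TL})/\rho$.*

*Proof.* A round that adds stock adds at most $n$ units. By the definition of $K_t^{\rm cp}$ and Lemma A.1(b), such a round satisfies

$$\alpha_t^{\rm eff}\le\widehat\beta_t\le\alpha-\rho+e_t .$$

So either $e_t\ge\rho$, which happens at most $Z/\rho$ times, or $\alpha_t^{\rm eff}<\alpha$. In the latter case let $s=t-T_1-1$, which is at least $1$. Then (3), Lemma A.2(c) and Lemma A.1(b) give

$$\alpha s<\sum_{T_1<r<t}\mathrm{err}_r\le(\alpha-\rho)s+Z+\sqrt{TL}.$$

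Thus $s<(Z+\sqrt{TL})/\rho$, which bounds the number of rounds of the second kind. □

### A.4 Proof of Theorem 1

(i) On $\mathcal G$, Lemmas A.1(a) and A.3 give

$$\sum_{t>T_1}\big(\Pi_t^\star-F_t(p_t,\widehat K_t)\big)\le7n\Delta T+B\big(6CnT_1\sqrt L+\mathcal J_T\big).\tag{5}$$

By Assumption 5, the right side has expectation $\widetilde O(nBT^{2/3})$. Every unit has $g_k\ge-\bar\gamma_t$, so raising the stock from $\widehat K_t$ to $K_t$ costs at most $\bar\gamma_t(K_t-\widehat K_t)$. Stage 1 contributes at most $HT_1$. The complement of $\mathcal G$ contributes at most $4H$ in expectation.

(ii) We have $Z=(2B/\rho')\sum_t\omega_t+V_T$. Lemmas A.3 and A.4, together with $D_T^+\le nT$ off $\mathcal G$, give

$$\mathbb E[D_T^+]\le\frac n\rho\Big(\frac{4B}{\rho'}\big(6CnT_1\sqrt L+\mathbb E[\mathcal J_T]\big)+2\,\mathbb E[V_T]+\sqrt{TL}\Big)+4n .$$

This is the stated bound, because $\rho'\le B$ and $\rho\le1$. The regret claim follows from (i) and $\bar\gamma_t\le\gamma_{\max}+c_{\max}$.

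(iii) Choose a round uniformly at random. The earlier history is independent of that round's contexts and noise, so it acts as internal randomness. This defines a randomised rule with regret $\mathbb E[R_T]/T$ and stockout probability at most $\alpha+\epsilon$.

With probability $\epsilon/(\alpha+\epsilon)$, replace the rule's inventory by $n$. The stockout probability falls to at most $\alpha$, and the regret rises by at most $H\epsilon/\alpha$. Hence $\bar\rho^{\,\alpha}\le\mathbb E[R_T]/T+H\epsilon/\alpha$. Conversely, repeating a rule that nearly attains the infimum gives $\mathbb E[\widehat\alpha_T]\le\alpha$, with regret per round arbitrarily close to $\bar\rho^{\,\alpha}$. □

**Remark A.1** (Slackness near the optimum). Fix $\zeta>0$, and suppose only that prices with $\max_KF_t(p,K)\ge\Pi_t^\star-\zeta$ are slack. Each round counted by $V_T$ then adds at least $\zeta$ to the left side of (5). So $\mathbb E[V_T]=\widetilde O(nBT^{2/3}/\zeta)+4$, and the regret remains $\widetilde O(T^{2/3})$.

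**Remark A.2** (When linear regret is forced). Let $s_\zeta(x)$ be the infimum of the stockout probabilities of decisions with regret at most $\zeta$ at contexts $x$. A decision with regret $r$ and stockout probability $s$ satisfies $r\ge\zeta(s_\zeta(x)-s)$: the right side is non-positive if $r\le\zeta$, and at most $\zeta$ otherwise. Hence $\bar\rho^{\,\alpha}\ge\zeta(\mathbb E[s_\zeta]-\alpha)$. Linear regret is therefore unavoidable whenever $\mathbb E[s_\zeta]>\alpha$ for some $\zeta>0$.

**Remark A.3** (The exponent). Kleinberg & Leighton (2003) show that posted pricing with i.i.d. valuations from an unknown bounded law has worst-case revenue regret $\Omega(T^{2/3})$. Xu & Wang (2026) embed these instances in the contextual model, with valuations at least some $\kappa>0$. Take $n=m=1$, supply cost $0$ and holding cost $\kappa/2$. Stocking one unit makes profit regret equal to revenue regret, and stocking none forfeits at least half the optimal revenue. The lower bound thus carries over to the model of Assumptions 1 to 4.

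# B DIMENSION-FREE CONFIDENCE RADII

It remains to treat $5\le C^2<(d+3)/2$, which arises only for $d\ge8$. The difficulty comes solely from reusing Stage-1 data. The martingale argument in Lemma A.6 of [A] does not cover those data, because their cells depend on $\widehat\theta$. We do not show that every cell meets its radius in this case, so the jump budget is to be read as in Assumption 5. We show that fewer than $d$ cells fail, and that the comparator can avoid them.

**Lemma B.1** (Few exceptional cells). *Let $C^2\ge5$. With probability at least $1-5/T$, parts (a) and (c) of Lemma A.2 hold, and part (b) holds with $\sqrt d\,b_i(t)$ in place of $b_i(t)$. Moreover, (b) holds as stated for all but at most $d-1$ cells.*

*Proof.* The proof of Lemma A.2 is valid however Stage-2 prices are chosen. Applying it with the constant $\sqrt d\,C$ gives the first assertion with probability at least $1-4/T$.

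Centre each purchase by its buy probability. Call a cell *exceptional* if its $\ell_1$ centred Stage-1 purchases have a sum exceeding $\sqrt{3\ell_1L}$ in absolute value. Condition on the Stage-1 contexts and prices. For any $d$ distinct cells among the $M\le T$, their Stage-1 contents jointly take at most $(2dnT_1+1)^d\le(nT)^{2d}$ values. Each value consists of disjoint sets, whose sums are independent. So the probability that some $d$ cells are all exceptional is at most

$$M^d(nT)^{2d}\big(2(nT)^{-6}\big)^d\le2/T^3 .$$

By Hoeffding–Azuma, outside an event of probability $2/T^2$, the first $\ell_2$ centred Stage-2 purchases of each cell sum to at most $\sqrt{2\ell_2L}$ in absolute value, for every $\ell_2$. Since

$$\sqrt{3\ell_1L}+\sqrt{2\ell_2L}\le\sqrt{5(\ell_1+\ell_2)L},$$

every non-exceptional cell satisfies (b). □

Now repeat the proof of Lemma A.3 on this event. For $p\ge7nd\Delta$, choose a grid price in $[p-(4r+7)\Delta,\,p-(4r+5)\Delta]$ for each $0\le r<nd$. These $nd$ prices are at least $2\Delta$ apart, so a given consumer meets a given exceptional cell at no more than one of them. At most $n(d-1)$ prices are excluded in this way, and any remaining one serves as $p'$.

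Lemma A.3 therefore holds with $7n^2d\Delta$ in place of $7n\Delta$, and with $\sqrt d\,C$ in place of $C$. The rest of Appendix A applies with these substitutions and failure probability $5/T$. The first term of (i) becomes $\widetilde O(nHT^{2/3})$, and (ii) and (iii) keep their stated form. This completes the proof of Theorem 1. □
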